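# STOPPING A SIMULATION WITHOUT A MIXING BOUND: AN ITERATED-LOGARITHM LAW FOR LINEAR PROCESSES WITH COMPLETELY MONOTONE AUTOCOVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when to stop a single run of a stationary process whose mean is estimated under squared error plus a linear sampling cost. The benchmark is the best fixed run length for the true autocovariance. We consider linear processes with completely monotone autocovariance, whose innovations have a bounded density and a bounded fourth moment. Among such processes with benchmark risk at most the cost of $N$ observations, the minimax ratio of risk to benchmark is asymptotic to $\sqrt{\tfrac12\log\log N}$. No mixing bound is assumed, the cost need not be small, and long memory is allowed. One batch means rule attains this ratio without knowing $N$, and it is risk efficient for every member of the class with summable autocovariances. A simpler rule attains the same order under moment and anti-concentration conditions that the stationary Brownian queue satisfies uniformly in its drift. If either complete monotonicity or linearity is dropped without replacement, the minimax ratio grows at least polynomially in $N$.

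## 1 INTRODUCTION

Let $\{Y_t,t\in\mathbb Z\}$ be a strictly stationary process with unknown mean $\mu$ and unknown autocovariance $\gamma$. A *procedure* observes $Y_1,Y_2,\ldots$ up to a stopping time $T$ and returns an estimate $\hat\mu$. It may be randomized. Its risk is
$$R(T,\hat\mu):=A\,\mathbb E(\hat\mu-\mu)^2+c\,\mathbb E T,$$
where $A,c>0$ are known. We write $R_T$ when $\hat\mu$ is the sample mean $\bar Y_T$. An analyst who knew $\gamma$ could achieve $R^*:=\min_{n\ge1}R_n$.

This formulation goes back to Robbins (1959). A rule is *risk efficient* if $R_T/R^*\to1$ as $c\to0$. Such rules are known for independent data (Ghosh and Mukhopadhyay 1979; Chow and Yu 1981), autoregressions (Sriram 1987), and short-memory linear processes (Fakhre-Zakeri and Lee 1992). Pasupathy and Yeh (2020) carried the problem to steady-state simulation. They stop using a batch means estimate of the time-averaged variance constant (TAVC) $\sigma^2=\sum_h\gamma(h)$, sketch a proof of risk efficiency under a strong approximation, and suggest that a more general optimality principle is at work.

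These results fix the process and send the cost to zero, so the run eventually outlasts every correlation. The theory of fixed-width stopping also takes limits for a fixed process, from Glynn and Whitt (1992) to the extension to heavy tails and long memory by Blanchet, Glynn, and Yang (2026). An analyst, however, has one value of $c$ and does not know the correlation time. We ask how close to $R^*$ such an analyst can be guaranteed to come.

Our main result uses two assumptions, in which $B\ge3$ is a constant.

**A.1** The autocovariance is completely monotone: $\gamma(h)=\int_{[0,1)}\lambda^{|h|}\,\nu(d\lambda)$ for a finite nonzero measure $\nu$.

**A.2** The process is linear: $Y_t=\mu+\sum_{i\in\mathbb Z}a_i\xi_{t-i}$ with $\sum a_i^2<\infty$. The $\xi_t$ are independent and identically distributed with mean zero, variance one, fourth moment at most $B$, and density at most $B$.

A.1 is the covariance structure of square-integrable output from an ergodic lazy reversible Markov chain. Geyer (1992) and Berg and Song (2023) used this kind of structure to estimate the TAVC. It allows arbitrarily many time scales, arbitrarily slow ones, and $\sigma^2=\infty$, as for fractionally integrated noise. Every Gaussian process satisfying A.1 satisfies A.2.

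Fix $A$ and $c$, and define the *minimax ratio*
$$\rho(N):=\inf_{(T,\hat\mu)}\ \sup\ \frac{R(T,\hat\mu)}{R^*},$$
where the supremum is over all processes satisfying A.1 and A.2 with $R^*\le cN$.

**Theorem 1** As $N\to\infty$,
$$\rho(N)\sim\sqrt{\tfrac12\log\log N}.$$
The upper bound is attained by the sample mean with one stopping rule that depends on neither $N$ nor $B$. That rule is risk efficient for every process satisfying A.1 and A.2 with $\sigma^2<\infty$.

Theorem 1 follows from Theorems 3 and 4 below. Theorem 2 gives the same order for a class that includes nonlinear processes, and Theorem 5 shows that neither A.1 nor A.2 suffices alone. The rule of Pasupathy and Yeh, with polynomially many batches, has a worst-case ratio that grows at least polynomially in $N$ (Section 4.3).

We know of no earlier bound on this risk ratio that is uniform in the correlation time and the cost. The closest result in spirit is that of Lai and Siegmund (1983), who obtain uniformity up to the unit root when estimating an autoregressive coefficient. Our lower bound uses a change of measure over disjoint time scales, an idea associated with Farrell (1964).

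Multiplying the data by $\sqrt{A/c}$ reduces the problem to $A=c=1$, which we assume from now on. The letter $C$ denotes constants depending at most on $B$, and $C_\varepsilon$ may also depend on $\varepsilon$. We write $\asymp$ for equality up to absolute constants, and $K(N):=\log\log\max(N,16)$.

## 2 THE HYPOTHETICAL PROCEDURE AND ITS MARGINAL GAIN

For $\gamma$ as in A.1, define
$$r(n):=\frac1{n^2}\sum_{s,t=1}^n\gamma(s-t),\qquad g(m):=\frac{3\{r(m)-r(2m)\}}{m}.$$
The hypothetical procedure minimizes $r(n)+n$. Data cannot reveal $r(n)$, because a very slow component looks like a shift in $\mu$. The decision to continue, however, depends on the marginal gain $g$, which is observable.

Let $\bar Y_{m,i}$ be the mean of the $i$th non-overlapping batch of size $m$. For $m$ dividing $n$, put
$$D_{m,i}:=\bar Y_{m,i+1}-\bar Y_{m,i},\qquad V(n,m):=\frac mn\sum_{i=1}^{n/m}(\bar Y_{m,i}-\bar Y_n)^2 .$$
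Stationarity alone gives
$$\mathbb E D_{m,i}^2=\tfrac43\,m\,g(m),\qquad \mathbb E V(n,m)=r(m)-r(n).$$
Thus $mg(m)$ is a multiple of the variance introduced by Allan (1966). Part (c) of the next lemma shows that, under A.1, a small marginal gain certifies an error that is small relative to the benchmark.

**Lemma 1** Let $\gamma$ satisfy A.1, and let $N\ge\min_n\{r(n)+n\}$.

(a) The functions $r$ and $g$ decrease to zero, $nr(n)$ is nondecreasing, and $m^2g(m)\le Cn^2g(n)$ for $m\le n$.

(b) $r(m)\le N+N^2/m$ for all $m$, and $r(m)\le N$ for $m\ge N$.

(c) For all $m$ and $\varepsilon>0$,
$$r(m)\le(1+\varepsilon)N\sqrt{g(m)/8}+C_\varepsilon\{N+mg(m)\},\tag{1}$$
$$r(m)\le CN\{1+\sqrt{g(m)}\}.\tag{2}$$

(d) The covariance matrix of $(\bar Y_{m,i})_{i\le k}$ is at least $C^{-1}mg(m)I$, and that of $(D_{m,i})_{i\le k}$ is at most $Cmg(m)I$. Also $\mathrm{Var}(Y_{m+1}-Y_1)\le Cm^2g(m)$.

*Proof.* Let
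$$\phi(x):=2\int_0^1(1-u)e^{-xu}du=\frac{2(x-1+e^{-x})}{x^2},\qquad \psi(x):=\frac{3\{\phi(x)-\phi(2x)\}}x .$$
Then $\phi$ is decreasing and convex, $x\phi(x)$ increases to $2$, and $\psi$ decreases from $\psi(0+)=1$. Moreover $\phi(x)\asymp(1+x)^{-1}$ and $\psi(x)\asymp(1+x)^{-2}$.

For $\gamma(h)=\lambda^{|h|}$ with $\lambda=e^{-\theta}$, direct summation gives
$$r(n)=\frac{\lambda\theta^2}{(1-\lambda)^2}\,\phi(\theta n)+\frac{2\lambda(\sinh\theta-\theta)}{(1-\lambda)^2\,n}.\tag{3}$$
Integrating over $\nu$, we obtain $w\ge0$ and a finite measure $\chi$ on $(0,\infty)$ with
$$r(n)=\frac wn+\int\phi(\theta n)\,\chi(d\theta),\qquad g(m)=\frac{3w}{2m^2}+\int\theta\psi(\theta m)\,\chi(d\theta).\tag{4}$$
This proves (a). If $n^*$ minimizes $r(n)+n$, then $n^*\le N$, $r(n^*)\le N$, and $n^*r(n^*)\le N^2/4$. With (a), this proves (b).

For (c), fix a large $M$. Rates $\theta\le M/n^*$ contribute at most $r(n^*)/\phi(M)$ to $r(m)$. Rates $\theta\ge1/(Mm)$ and the term $w/m$ contribute at most $C_Mmg(m)$. By the Cauchy–Schwarz inequality, the set $S$ of remaining rates satisfies
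$$\chi(S)^2\le\int_S\theta\,d\chi\int_S\theta^{-1}d\chi\le\frac{g(m)}{\psi(1/M)}\cdot\frac{n^*r(n^*)}{M\phi(M)}.$$
Taking $M$ large gives (1). For $m<n^*$ we have $m^2g(m)\le3mr(m)\le N^2$, so $mg(m)\le N\sqrt{g(m)}$ and (2) follows from (1). For $m\ge n^*$, (2) is immediate.

For (d), note that $r$ determines $\gamma$. By (4), $\gamma$ is the autocovariance of white noise of variance $w$ plus an independent term $\int_{t-1}^tZ(s)\,ds$, where $Z$ has covariance $\int e^{-\theta|s|}\chi(d\theta)$. Put $s(\omega):=4\sin^2(\omega/2)/\omega^2$ and $\omega_l:=\omega+2\pi l$. With respect to $d\omega/2\pi$ on $[-\pi,\pi]$, the batch means have spectral density
$$f_m(\omega)=\frac wm+\int\sum_{l\in\mathbb Z}s(\omega_l)\frac{2\theta m}{(\theta m)^2+\omega_l^2}\,\chi(d\theta).\tag{5}$$
Keeping only $l=0$ gives $f_m\ge C^{-1}mg(m)$. Since $\sum_ls(\omega_l)=1$ and $4\sin^2(\omega/2)\le\min(4,\omega_l^2)$, we also have $4\sin^2(\omega/2)f_m(\omega)\le Cmg(m)$. These are the two matrix bounds.

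Finally, rate $\theta$ contributes at most $\min(2\theta m,8/\theta)\le Cm^2\theta\psi(\theta m)$ to $\mathrm{Var}(Y_{m+1}-Y_1)$, and the white noise contributes $2w$. □

## 3 PROPOSED SEQUENTIAL ESTIMATORS

Both rules below return the sample mean.

### 3.1 Two Stopping Rules

For $j\ge7$, let $h_j$ be the least power of two that is at least $50\log j$. The *simple rule* is
$$T_0:=\min\{2^j:\ j\ge7,\ V(2^j,2^j/h_j)\le2^j\}.$$
It splits a run of length $n$ into order $\log\log n$ batches, and stops once their sample variance is at most the cost incurred so far.

The *sharp rule* uses two batch sizes. For $j\ge5$, put
$$\delta_j:=(\log j)^{-1/10},\qquad\kappa_j:=(1+\sqrt{\delta_j})\log j .$$
Let $k_j$ be the least power of two that is at least $16(\log j)^{1/5}$, so that $k_j\ge32$, and put $b_j:=2^j/k_j$. Let $m_j$ be the largest power of two not exceeding $\max(1,2^j/j^{20})$. The sequence $m_j$ is nondecreasing, and $m_j$ divides $b_j$.

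*Octave* $j$ is the interval $[2^j,2^{j+1})$. Its $k_j$ *checkpoints* are the multiples of $b_j$ that it contains. At such a checkpoint $n$, compute
$$\hat\sigma_n^2:=b_jV(n,b_j),\qquad V_n:=V(n,m_j),\qquad U_n:=\frac{n\hat g_j}{4\kappa_j},$$
where $\hat g_j$ is the average of $3D_{m_j,i}^2/(4m_j)$ over $1\le i<2^j/m_j$. Call the checkpoint *vetoed* if $n<U_n<V_n$, and set
$$T:=\text{the first checkpoint }n\text{ that is not vetoed and has }\hat\sigma_n\le n .$$

The condition $\hat\sigma_n\le n$ is the criterion of Pasupathy and Yeh (2020), with slowly many batches. The veto applies when the marginal gain is large and the batch means still resemble a random walk. Comparing $V_n$ with $U_n$ amounts to using the ratio of von Neumann (1941) as a random walk test, as in Sargan and Bhargava (1983).

### 3.2 Finite-Sample Properties of the Batch Statistics

We first record three consequences of A.2. Let $X$ be a vector of $d$ square-summable linear forms in the innovations, with covariance $\Sigma$. Expanding fourth moments gives
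$$\|X_i\|_4\le C\|X_i\|_2,\qquad\mathrm{Var}(|X|^2)\le C\,\mathrm{tr}\,\Sigma^2.\tag{6}$$

Rudelson and Vershynin (2015, Theorem 1.1) show that if a vector has independent coordinates with densities at most $B$, then any $d$-dimensional orthogonal projection of it has density at most $(C_0B)^d$, with $C_0$ absolute. Suppose $\Sigma\succeq aI$. Choose finitely many innovations that contribute at least $aI/2$ to $\Sigma$, and condition on the others. The density of $X$ is then at most $(C/a)^{d/2}$, so $\mathbb P(|X|^2\le xad)\le(Cx)^{d/2}$. Applying this to $k-1$ orthonormal contrasts gives
$$\mathbb P\{V(km,m)\le xa\}\le(Cx)^{(k-1)/2}\tag{7}$$
whenever the $k$ batch means have covariance at least $aI$.

Call octave $j$ *accurate* if $|\hat g_j/g(m_j)-1|\le j^{-2}$. Under A.1 and A.2, (6), Lemma 1(d), and Chebyshev's inequality give
$$\mathbb P(\text{octave }j\text{ is not accurate})\le Cj^{-16}.\tag{8}$$

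**Lemma 2** Under A.1 and A.2, for every power of two $t$,
$$\Big\|\max_{t\le n\le2t}|\bar Y_n-\bar Y_{2t}|\Big\|_4^2\le Ctg(t),\qquad\Big\|\sup_{n\ge t}|\bar Y_n-\mu|\Big\|_4^2\le Cr(t).$$

*Proof.* Expand $(Y_1,\ldots,Y_{2t})$ in the Haar basis. At each level, at most one block contributes to a centered partial sum. Hence
$$n|\bar Y_n-\bar Y_{2t}|\le\sum_{m=1,2,4,\ldots,t}m\max_{i<2t/m}|D_{m,i}| .$$
By (6) and Lemma 1(a), the maximum at level $m$ has $L^4$ norm at most
$$C(t/m)^{1/4}\sqrt{mg(m)}\le C(t/m)^{3/4}\sqrt{tg(t)}.$$
Summing over $m$ proves the first bound.

The maximal ergodic inequality, applied to the batch means of size $t$, gives
$$\big\|\sup_{i\ge1}|\bar Y_{it}-\mu|\big\|_4\le\tfrac43\|\bar Y_t-\mu\|_4.\tag{9}$$
Combine this with the first bound at $s=t,2t,4t,\ldots$, using $\sum_s\{sg(s)\}^2\le\{\sum_ssg(s)\}^2=9r(t)^2$. □

Call octave $j$ *flat* if $g(m_j)\le(1+\delta_j)g(2^j)$. The next lemma supplies the exact exponent needed for Theorem 1. Its Gaussian step is the classical Laplace transform calculation for the Cramér–von Mises law (Anderson and Darling 1952).

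**Lemma 3** Under A.1 and A.2 there is $j_1=j_1(B)$ such that, at every checkpoint $n$ of a flat octave $j\ge j_1$,
$$\mathbb P\Big\{V_n\le(1+j^{-2})\frac{ng(m_j)}{4\kappa_j}\Big\}\le j^{-1-\delta_j}.$$

*Proof.* Take $j$ large, drop the subscript $j$, and put $J:=n/m\in[j^{20},4j^{20}]$.

*Step 1: slow rates dominate.* For $\theta>1/(\delta n)$,
$$\psi(\theta2^j)/\psi(\theta m)\le C(\delta+1/J)^2\le C\delta^2.$$
The white noise term in (4) shrinks by such a factor too. Therefore
$$g(2^j)\le\int_{\theta\le1/(\delta n)}\theta\,d\chi+C\delta^2g(m).$$
By flatness, the integral is at least $g':=(1-2\delta)g(m)$.

Put $y:=1/(\delta J)$. Then (5) gives
$$f_m(\omega)\ge\frac{2mg'\,s(\omega)}{y^2+\omega^2}\ge2mg'\Big\{\frac1{y^2+4\sin^2(\omega/2)}-1\Big\}.$$
The last step uses $0\le\omega^2-4\sin^2(\omega/2)\le\omega^4/12$ and $\sin^2(\omega/2)\ge\omega^2/\pi^2$.

*Step 2: eigenvalues.* The $J\times J$ Toeplitz matrix with symbol $y^2+4\sin^2(\omega/2)$ has eigenvalues
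$$y^2+4\sin^2\{\pi i/(2J+2)\}\le y^2+\pi^2i^2/J^2,\qquad 1\le i\le J.$$
For a positive invertible operator, a compression of the inverse dominates the inverse of the compression. Hence the $i$th largest eigenvalue of the covariance of $J^{-1/2}(\bar Y_{m,l})_{l\le J}$ is at least
$$2ng'\{(\delta^{-2}+\pi^2i^2)^{-1}-J^{-2}\}.$$
For $\delta^{-2}\le i\le\delta J$ this is at least $\beta/(\pi i)^2$, where $\beta:=2(1-3\delta)ng(m)$.

Let $X:=J^{-1/2}(\bar Y_{m,l}-\bar Y_n)_{l\le J}$, so that $V_n=|X|^2$. By interlacing, the same bound holds for the $(i-1)$th largest eigenvalue of the covariance of $X$.

Let $X'$ be a centered Gaussian vector with that covariance, and put $z:=8\kappa^2/\beta$. Then
$$\mathbb Ee^{-z|X'|^2}\le\prod_{\delta^{-2}\le i\le\delta J}\Big(1+\frac{16\kappa^2}{\pi^2i^2}\Big)^{-1/2}\le e^{-(2-\delta)\kappa}.$$
Indeed, the product over all $i\ge1$ equals $\{\sinh(4\kappa)/(4\kappa)\}^{-1/2}$. The omitted factors change its logarithm by $O\{\delta^{-2}\log\kappa+\kappa^2/(\delta J)\}=o(\delta\kappa)$.

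*Step 3: non-Gaussian innovations.* Let $d$ be the sequence of coefficients of $D_{m,1}$ in the innovations, so $\|d\|_2^2=\frac43mg(m)$. Its first difference $\Delta d$ is, up to sign and shift, the coefficient sequence of $(Y_{2m+1}-2Y_{m+1}+Y_1)/m$. Lemma 1(d) gives $\|\Delta d\|_2^2\le Cg(m)$. Since $\|d\|_\infty^2\le2\|d\|_2\|\Delta d\|_2$,
$$\|d\|_3^3\le\|d\|_\infty\|d\|_2^2\le Cm^{-1/4}\{mg(m)\}^{3/2}.$$

Replacing the innovations by standard normals, one at a time, changes $\mathbb E\exp(\mathrm i\sum u_t\xi_t)$ by at most $C\|u\|_3^3$. Also,
$$e^{-z|X|^2}=\mathbb E_\zeta\exp(\mathrm i\sqrt{2z}\,\zeta^\top X)$$
for an independent standard normal vector $\zeta$. Each coordinate of $\sqrt JX$ is a combination of the $D_{m,l}$, $l<J$, with coefficients in $[-1,1]$, and $zmg(m)\le C$. Thus
$$\big|\mathbb Ee^{-z|X|^2}-\mathbb Ee^{-z|X'|^2}\big|\le CJ^{9/2}m^{-1/4},$$
which decays faster than any power of $j$.

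The threshold $v$ in the lemma satisfies $zv\le(1+4\delta)\kappa$. Markov's inequality now gives
$$\mathbb P(V_n\le v)\le j^{-(1-5\delta)(1+\sqrt\delta)}+o(j^{-3})\le j^{-1-\delta}.\qquad\square$$

### 3.3 Beyond Linear Processes

The simple rule needs only the following condition.

**A.3** There is an autocovariance of the form A.1, not necessarily that of $\{Y_t\}$, whose functions $r$ and $g$ satisfy, for all $m\ge1$, $k\ge2$, and $x>0$,
$$B^{-1}r(m)\le\|\bar Y_m-\mu\|_2^2\le\|\bar Y_m-\mu\|_4^2\le Br(m),$$
$$\mathbb P\{V(km,m)\le xmg(m)\}\le(Bx)^{(k-1)/20}.$$

Suppose a process satisfies A.2, and its spectral density is within a fixed factor of one arising from A.1. Then it satisfies A.3 with a larger constant, by (6), (7), and Lemma 1(d). The standard heavy-traffic model of a queue gives a nonlinear example.

**Lemma 4** Stationary reflected Brownian motion, with any negative drift and any positive variance, sampled at any fixed spacing, satisfies A.3 with an absolute constant $B$.

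*Proof.* After scaling space and time, $Y_i=X(i\Delta)$, where
$$X(t)=\sup_{s\ge0}\{W(t)-W(t-s)-s\}$$
and $W$ is two-sided Brownian motion. Let $a(t)$ be the maximizing $s$. Put $\theta:=\min(\Delta,1)$ and $u:=m\theta$, and take $e^{-\theta|h|}$ as the reference autocovariance. By (3),
$$r(m)\asymp(1+u)^{-1},\qquad mg(m)\asymp\tau^2:=\min(u,1/u).$$

The autocovariance of $X$ is continuous, and it is nonnegative because $X$ is a reversible diffusion. Hence $\mathrm{Var}(\bar Y_m)\ge C^{-1}(1+u)^{-1}$.

On $\{a(t)\le t\}$, the path of $X$ after time $t$ coincides with a function of the input after time $0$. Since $a(t)$ has an exponential tail, $X$ is strongly mixing at an exponential rate. Its marginal law is exponential. For a centered stationary sequence with a bounded eighth moment and exponential strong mixing, a sum of $l$ terms has fourth moment at most $Cl^2$, with $C$ depending only on those bounds (Rio 2017, Chapter 2). Splitting $Y_1,\ldots,Y_m$ into $\lceil1/\theta\rceil$ arithmetic subsequences gives $\|\bar Y_m-\mu\|_4^2\le C(1+u)^{-1}$.

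For anti-concentration, condition on the input before time $0$. Let
$$E:=\bigcup_{i=1}^m(i\Delta-\theta,i\Delta],\qquad Z:=u^{-1/2}\int_EdW.$$
With the part of $W$ orthogonal to $Z$ held fixed, each $Y_i$ is a supremum of nondecreasing affine functions of the standard normal variable $Z$. So $\bar Y_m$ is convex and nondecreasing in $Z$. Put $t_0:=\min(u,1)/2$. For $i\ge m/2$, the right derivative of $Y_i$ is at least $u^{-1/2}\min\{a(i\Delta),t_0\}$.

Let $\eta\in(0,1)$. If $a(i\Delta)\le\eta t_0$, then the backward input path on $[0,t_0]$ attains its maximum in $[0,\eta t_0]$. This event is independent of the input before time $0$. The arcsine law, Girsanov's theorem, and the Cauchy–Schwarz inequality bound its probability by $C\eta^{1/4}$.

Apply Markov's inequality to the number of such $i$. The derivative of $\bar Y_m$ is then at least $\eta\tau/8$, except with probability $C\eta^{1/4}$. By convexity, the values of $Z$ at which this bound holds form a half-line. Hence, for every $y$ and every $z\in(0,1)$,
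$$\mathbb P(|\bar Y_m-y|\le z\tau\mid\text{past})\le C\eta^{1/4}+Cz/\eta\le Cz^{1/5},$$
on taking $\eta=z^{4/5}$.

If $V(km,m)\le xmg(m)$, then at least half of the $k-1$ differences satisfy $D_{m,i}^2\le16xmg(m)$. Successive conditioning and a union bound show that this has probability at most $2^{k-1}(Cx^{1/10})^{(k-1)/2}$, as required. □

## 4 OPTIMALITY OF THE PROPOSED SEQUENTIAL ESTIMATORS

### 4.1 The Simple Rule

**Theorem 2** Every strictly stationary process satisfying A.3 has, for all $A$ and $c$,
$$R_{T_0}\le C\sqrt{K(R^*/c)}\;R^*.$$

*Proof.* Lemma 1 applies to the reference autocovariance with $N:=\max(BR^*,2^7)$. Put $K:=K(N)$, $q:=\lfloor\log_2N\rfloor$, and $x_0:=eBh_q\le CK$.

The indices $j\ge7$ with $j>q$ or $g(2^j)\le x_0$ form a terminal segment. By (9), (2), and Lemma 1(b), stopping at these indices contributes at most $CN\sqrt{x_0}$ to the mean squared error.

Group the other indices according to $x<g(2^j)\le2x$, for $x=x_0,2x_0,4x_0,\ldots$. In group $x$, A.3 gives
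$$\mathbb P(T_0=2^j)\le(Bh_j/x)^{(h_j-1)/20}\le j^{-2}(x_0/x)^2.$$
By the Cauchy–Schwarz inequality, (9), and (2), this group contributes at most $CN\sqrt x\,(x_0/x)$. The sum over groups is at most $CN\sqrt K$.

For the cost, $\|V(n,m)\|_2\le Br(m)\le B(N+N^2/m)$. Therefore
$$\mathbb P(T_0>2^j)\le C(N2^{-j}+h_jN^24^{-j})^2.$$
Multiplying by $2^j$ and summing over $2^j\ge N\sqrt K$ gives $\mathbb ET_0\le CN\sqrt K$. Since $R^*\ge1$, we have $N\le CR^*$, and the theorem follows. □

### 4.2 The Sharp Rule

**Theorem 3** Suppose A.1 and A.2 hold.

1. For every $\varepsilon>0$ and all $A$ and $c$,
$$R_T\le\Big\{(1+\varepsilon)\sqrt{\tfrac12K(R^*/c)}+C_\varepsilon\Big\}R^*.$$
2. For a fixed process with $\sigma^2<\infty$ and fixed $A$, $R_T/R^*\to1$ as $c\to0$.

*Proof of part 1.* Fix $\varepsilon\in(0,1/4)$. Let $N\ge R^*$ be arbitrary, and put $K:=K(N)$ and $q:=\lfloor\log_2N\rfloor$. We prove
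$$R_T\le\{1+3\varepsilon+o(1)\}N\sqrt{K/2},\tag{10}$$
where $o(1)$ refers to $N\to\infty$ and is uniform over the processes. This suffices, because $R^*\ge1$ and we may take $N=\max(R^*,N_0)$ for a large constant $N_0$.

Let $j_0$ be the least $j\ge5$ with $g(m_j)\le4\kappa_{j+1}$. We have $\kappa_{j+1}/\kappa_j-1\ge1/(Cj\log j)$. After enlarging $j_1$, every accurate octave $j\ge j_1$ therefore satisfies
$$U_n>n\ \text{ if }j<j_0,\qquad U_n\le n\ \text{ if }j\ge j_0+2.\tag{11}$$
We may also assume $\delta_j(k_j-1)\ge24$ for $j\ge j_1$.

We distinguish *Case I*, where $2^{j_0}\le N/K$, from *Case II*, where $2^{j_0}>N/K$. We will see that only the error can be of leading order in Case I, and only the cost in Case II.

Call octave $j$ *safe* if $j>q$ or $g(2^j)\le K^{9/10}$. Call it *early* if $j\ge j_0$ and $2^j\le N/K$. Call it *bad* if it is neither.

*Step 1: error in safe octaves.* These octaves form a terminal segment. By Lemma 2, Lemma 1(b), and (2), they contribute at most $CNK^{9/20}$ to $\mathbb E(\bar Y_T-\mu)^2$.

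*Step 2: error in early octaves.* These exist only in Case I. Let $t\le2N/K$ be the right endpoint of the last one. For $j\ge j_0$,
$$g(2^j)\le4\kappa_{j_0+1}\le\{4+o(1)\}K.$$
Sum the first bound of Lemma 2, in $L^4$ norm, over the early octaves. The maximum of $|\bar Y_n-\bar Y_t|$ over them then has norm at most $C\sqrt{tK}\le C\sqrt N$. By (1), their contribution is at most
$$\big(\sqrt{r(t)}+C\sqrt N\big)^2\le\{1+\varepsilon+o(1)\}N\sqrt{K/2}.$$

*Step 3: error in bad octaves.* For $x=2^iK^{9/10}$ with $i\ge0$, let $I_x$ be the interval of indices $5\le j\le q$ with $x<g(2^j)\le2x$. Since $k_j\le CK^{1/5}$, (7) and Lemma 1(d) show that, for large $N$, each checkpoint of such an octave satisfies
$$\mathbb P(T=n)\le\mathbb P(\hat\sigma_n\le n)\le(Ck_j^2/x)^{(k_j-1)/2}\le x^{-(k_j-1)/4}.\tag{12}$$

Call $j\in I_x$ *exceptional* if $j<j_1$, or $2^j>N/K$, or octave $j$ is not flat. To count these, choose an integer $h\le CK$ with $m_j\ge2^{j-h}$ for all $j\le q$. Telescoping within residue classes modulo $h$ gives
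$$\sum_{j:\ j,\,j-h\in I_x}\log\frac{g(2^{j-h})}{g(2^j)}\le h\log2.$$
All terms are nonnegative, and a non-flat index contributes at least $\log(1+\delta_q)$. So there are at most $CK^{11/10}$ exceptional octaves, containing at most $CK^{13/10}\le Cx^2$ checkpoints. By (12), the probability of stopping in one of them is at most $Cx^{-5}$.

A bad octave that is not exceptional is flat and has $j_1\le j<j_0$. By (11), stopping there requires either inaccuracy or $V_n\le U_n$. Hence (8) and Lemma 3 give $\mathbb P(T=n)\le Cj^{-1-\delta_j}$. Take the geometric mean of this bound and (12), with weights $1-\delta_j/3$ and $\delta_j/3$:
$$\mathbb P(T=n)\le Cj^{-1-\delta_j/3}x^{-2}.$$

The series $\sum_jk_jj^{-1-\delta_j/3}$ converges. So the probability of stopping in a bad octave of $I_x$ is at most $Cx^{-2}$. By the Cauchy–Schwarz inequality, Lemma 2, and (2), the corresponding error is at most $CN\sqrt x\cdot x^{-1}$. The sum over $x$ is at most $CN$.

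*Step 4: the cost.* Let $n\ge N$ be a checkpoint in octave $j$. Let $p(n)$ be the probability that the octave is accurate and $n$ is vetoed. Since $\|V(n,m)\|_2\le C(N+N^2/m)$,
$$\mathbb P(\hat\sigma_n>n)\le CN^2/n^2,\qquad\mathbb P(V_n>n)\le CN^2/n^2+Cj^{40}N^4/n^4 .$$
A veto implies $V_n>n$. Using (8) and $\min(a,b)\le a^{3/4}b^{1/4}$, we get
$$\mathbb P(T>n)\le CN^2/n^2+Cj^{-2}N/n+p(n).\tag{13}$$
Consequently, for any checkpoint $n_1\ge N$,
$$\mathbb ET\le n_1+CN+n_1p(n_1)+\sum_{2^j>n_1}2^jp(2^j).\tag{14}$$

In Case I, take $n_1=2^{q+1}$. By (11), all the terms involving $p$ vanish, so $\mathbb ET\le CN$.

In Case II, let $n_1$ be the first checkpoint beyond $(1+3\varepsilon)N\sqrt{K/2}$. It exceeds that value by a factor $1+o(1)$. Fix a checkpoint $n\ge n_1$, write $m=m_j$, and put
$$v_n:=(1-j^{-2})\frac{ng(m)}{4\kappa_j},\qquad\alpha_n:=\frac{r(m)}{v_n},\qquad W_n:=\frac mn\sum_{i\le n/m}(\bar Y_{m,i}-\mu)^2.$$
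Since $V_n\le W_n$, we have $p(n)\le\mathbb P(W_n>v_n)$.

If $p(n)>0$, then $g(m)>4\kappa_j/(1+j^{-2})$. In that case $v_n\ge n/2$, and (1) gives
$$\alpha_n\le\{1+\varepsilon+o(1)\}\frac Nn\sqrt{\kappa_j/2}+C_\varepsilon\Big(\frac Nn+j^{-19}\Big).\tag{15}$$
Because $\kappa_j\le\{1+o(1)\}Kn/n_1$, the right side is at most $1-\varepsilon$ for large $N$. Its sum over the values of $n$ in (14) is at most $C_\varepsilon$.

The covariances of the batch means lie in $[0,r(m)]$ and average to $r(n)\le N$. Thus (6) gives $\mathrm{Var}(W_n)\le Cr(m)N$, while $\mathbb EW_n=r(m)$. By Chebyshev's inequality,
$$p(n)\le C_\varepsilon\,\alpha_nN/n.\tag{16}$$
Substituting in (14) gives $\mathbb ET\le n_1+C_\varepsilon N$.

Adding the error and the cost proves (10) in both cases. □

*Proof of part 2.* After rescaling, the shape of the process is fixed and $\sigma\to\infty$. Constants may now depend on that shape. We have $nr(n)/\sigma^2\uparrow1$ as $n\to\infty$, so $N:=R^*\sim2\sigma$. By A.1, the spectral density lies between $C^{-1}\sigma^2$ and $\sigma^2$. Batch means of size $m$ therefore have covariance between $C^{-1}\sigma^2I/m$ and $\sigma^2I/m$.

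By (7) and a union bound, the probability of stopping in octave $j$ is at most $(C2^j/\sigma)^{31}$. With Lemma 2, this gives, for $y\in(0,1)$,
$$\mathbb P(T\le y\sigma)\le Cy,\qquad\mathbb E[(\bar Y_T-\mu)^2;\,T\le y\sigma]\le Cy\sigma.\tag{17}$$

At checkpoints in $[y\sigma,3\sigma]$, the ratio $\hat\sigma_n^2/\sigma^2$ has mean tending to one and variance at most $C/k_j$. Within an octave, $n\hat\sigma_n^2$ is nondecreasing. So the ratio tends to one in probability, uniformly over these checkpoints.

Next, $m^2g(m)/\sigma^2\to3/2$ as $m\to\infty$. Hence $\alpha_n\le Cj^{-19}$ for $n\ge y\sigma$ and large $\sigma$. By Markov's inequality and (8), the probability of a veto at any given such checkpoint tends to zero. Together with (17), this shows that $T/\sigma\to1$ in probability.

Bound (16) holds for all checkpoints $n\ge N$, since $\alpha_n$ is now small. With (13), it gives
$$\sum_{2^j\ge\sigma/y}2^j\,\mathbb P(T>2^j)\le Cy\sigma+o(\sigma)$$
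for small $y$. Hence $\mathbb ET\sim\sigma$.

Summing the second bound of Lemma 2 over dyadic scales gives
$$\big\|\max_{n\le t}n|\bar Y_n-\mu|\big\|_4\le C\sigma\sqrt t.$$
By stationarity and $T/\sigma\to1$, it follows that $(\bar Y_T-\bar Y_{\lceil\sigma\rceil})/\sqrt\sigma\to0$ in probability. On $\{T>y\sigma\}$, Lemma 2 bounds $(\bar Y_T-\mu)/\sqrt\sigma$ in $L^4$. Using (17) and letting $y\to0$, we conclude that $\mathbb E(\bar Y_T-\mu)^2\sim r(\lceil\sigma\rceil)\sim\sigma$. □

### 4.3 Lower Bounds

**Theorem 4** For every $\varepsilon\in(0,1)$ and all large $N$, every procedure satisfies
$$R(T,\hat\mu)\ge(1-\varepsilon)\sqrt{\tfrac12\log\log N}\;R^*$$
for some stationary Gaussian first-order autoregression with coefficient in $(0,1)$ and $R^*\le cN$. This holds even if the procedure knows $N$ and the innovation variance.

*Proof.* Put $K:=K(N)$ and $G:=\lfloor4(1-\varepsilon)K\rfloor$. Let $X_t=Y_t-\mu$ satisfy
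$$X_{t+1}=(1-1/L)X_t+e_{t+1},\qquad e_t\sim\mathcal N(0,2G).$$
Its stationary variance $v_L$ lies in $[GL,G(L+1)]$, and its TAVC is $2GL^2$. Hence $R^*\le\sqrt{8G}\,L+1$. We use the values $L=G^2,G^4,\ldots$ for which this bound is at most $N$. Their number $I$ is at least $e^K/(C\log K)$.

Choose $H$ with $H-v_L\ge G^2L$ for all these $L$. Let $P_L$ be the joint law of $\mu$ and the data under the prior $\mu\sim\mathcal N(0,H-v_L)$. Under $Q_L$, keep the law of $(\mu,Y_1)$, and let the data continue as a random walk with independent $\mathcal N(0,2G)$ steps. Since $Y_1\sim\mathcal N(0,H)$, the law $Q$ of the data under $Q_L$ does not depend on $L$.

The events $E_L:=\{L/G<T\le GL\}$ are disjoint. Fix $L$ with $Q(E_L)\le1/I$. The log-likelihood ratio of $P_L$ to $Q_L$ up to time $GL$ is
$$\Lambda=\sum_{t=1}^{GL-1}\Big(\frac{X_t^2}{4GL^2}-\frac{X_te_{t+1}}{2GL}\Big).$$
Under $P_L$, its mean is at most $G/4+1$. Its variance is at most $CG$, because $\mathrm{Cov}(X_s^2,X_t^2)=2v_L^2(1-1/L)^{2|s-t|}$ and the second terms are martingale differences. Therefore
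$$P_L(E_L)\le P_L\{\Lambda>(1-\varepsilon/2)K\}+e^{(1-\varepsilon/2)K}/I=o(1).$$

Given the first $L/G$ observations, $\mu$ is normal with precision at most
$$\frac1{H-v_L}+\frac1{v_L}+\frac{L/G}{2GL^2}\le\frac{1+2/G}{GL}.\tag{18}$$
So the Bayes risk is at least
$$\frac{GL}{1+2/G}\,P_L(T\le L/G)+GL\,P_L(T>GL)\ge\{1-o(1)\}GL .$$
Some value of $\mu$ has a risk this large. Dividing by $R^*$ gives a ratio of at least
$$\{1-o(1)\}\sqrt{G/8}=\{1-o(1)\}\sqrt{(1-\varepsilon)K/2}.$$
Since $\sqrt{1-\varepsilon}>1-\varepsilon$, the theorem follows. □

Theorems 3 and 4 together prove Theorem 1.

The same autoregressions show what happens to the rule of Pasupathy and Yeh (2020). It stops once $n\ge\hat\sigma_n+n^{-\beta}$, where we take $\hat\sigma_n^2=(n/k)V(n,n/k)$ with $k\ge n^a$ batches and $a>0$. For a large $n$, set $G=k/16$ and $L=Gn$. Then
$$\mathbb E\hat\sigma_n^2\le(n/k)\{\gamma(0)-\gamma(n)\}\le n^2/8,$$
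so the rule stops by time $n=L/G$ with probability at least $1/2$. By (18), its risk is at least $GL/C$. Since $R^*\le C\sqrt G\,L\le Cn^{5/2}$, its ratio to $R^*$ is at least $\sqrt G/C\ge(R^*)^{a/5}/C$.

We finish by showing that neither assumption of Theorem 1 can simply be removed.

**Theorem 5** For large $N$, the minimax ratio over processes with $R^*\le cN$ is at least

1. $N^{1/6}/C$ under A.2 alone, even for Gaussian processes with nonnegative, nonincreasing, finitely supported autocovariances;
2. $N^{1/2}/C$ under A.1 alone.

*Proof.* Suppose a procedure has ratio at most $\rho$, where $\rho\ge1$, and put $n:=\lceil8\rho\rceil$. Independent $\mathcal N(\mu,1)$ data belong to both classes and have $R^*=2$. For such data, $\mathbb P(T\le n)\ge3/4$ for every $\mu$.

Add an independent centered stationary process $Z$ with $Z_1\sim\mathcal N(0,D^2)$, and give $\mu$ the prior $\mathcal N(0,D^2)$. If $Z_t$ were frozen at $Z_1$, the data would be independent normals with mean $\mu+Z_1$. Given that mean and the noise, $\mu$ is normal with variance $D^2/2$. The event $\{T\le n,\ |\hat\mu-\mu|>D/4\}$ would then have probability at least $1/2$.

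Hence the Bayes risk is at least $D^2/C$ whenever freezing $Z$ changes the law of $(\mu,Y_1,\ldots,Y_n)$ by at most $1/8$ in total variation. Let $M$ be a large absolute constant.

For part 1, let $Z$ be a Gaussian moving average with triangular weights of half-width $L$. Its autocovariance has the stated shape, its TAVC is at most $CD^2L$, and $\|Z_t-Z_1\|_2\le CDt/L$. Conditioning on $(\mu,Z)$ bounds the total variation distance by $CDn^{3/2}/L$. This is at most $1/8$ for a suitable $L\asymp Dn^{3/2}$. With $D=Mn^{7/2}$, we get $R^*\le CM^{3/2}n^6$ and a ratio of at least $\sqrt M\,n/C>\rho$. This process must therefore have $R^*>N$, which gives $\rho\ge N^{1/6}/C$.

For part 2, let $Z$ be redrawn from $\mathcal N(0,D^2)$ with probability $1/(8n)$ at each step, and otherwise keep its value. Then A.1 holds, the total variation distance is at most $1/8$, and $R^*\le CD\sqrt n$. With $D=Mn^{3/2}$, the ratio is at least $Mn/C>\rho$. Hence $CMn^2>N$, which gives $\rho\ge N^{1/2}/C$. □

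## 5 SUMMARY AND CONCLUDING REMARKS

For linear processes satisfying A.1 and A.2, not knowing the dependence structure multiplies the attainable risk by $\{1+o(1)\}\sqrt{\frac12\log\log N}$ in the worst case. This protection is compatible with classical risk efficiency. It gives one precise form to the general principle anticipated by Pasupathy and Yeh (2020): batch means estimate the marginal value of further sampling, whether or not a TAVC exists, and under complete monotonicity that value is enough to decide when to stop.

The results have limits. We assume a stationary start, so initialization bias is not treated. The exact constant is proved only for linear processes, and for the Brownian queue we prove only an upper bound. The tuning of the sharp rule was chosen for the proof, and its additive constant is large. It would be useful to extend Theorem 2 to discrete-event queues, whose atoms at zero violate A.3.
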